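# A Short Convergence Proof for Hu's Positive Definite Least Square Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu's algorithm fits a symmetric matrix with bounded entries and smallest eigenvalue at least $\varepsilon$ by adding eigenvector cuts at a level $\alpha\ge\varepsilon$. It stops at an approximate solution when $\alpha>\varepsilon$. When $\alpha=\varepsilon$, it either stops at an optimal solution or has only optimal cluster points. We derive these results, under their original hypotheses, from one inequality: Kelley's separation estimate, taken at a cluster point. We also show that, with the other parameters fixed, the worst-case number of cuts for $n\times n$ matrices has order $(\alpha-\varepsilon)^{-(n-1)/2}$ as $\alpha\downarrow\varepsilon$. The lower bound uses degenerate data and unfavorable tie-breaking.

**Key Words.** Least square estimation, eigenvector cuts, semi-infinite programming.

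## 1. Introduction and Preliminaries

The following problem was studied by Hu [6]. Fix vectors $a^t,b^t\in R^n$ for $t=1,\dots,L$, and numbers $0<\varepsilon<K$. One seeks a real $n\times n$ matrix $X$ minimizing

$$H(X)=\sum_{t=1}^L\|Xa^t-b^t\|^2$$

subject to two requirements:

(a) $X$ is symmetric and its entries lie in $[-K,K]$;

(b) $\lambda[X]\ge\varepsilon$, where $\lambda[X]$ is the smallest eigenvalue of $X$.

As in [6], we call this problem (IQP). Let $D$ be the compact set defined by (a), and put $D(\beta)=\{X\in D:\lambda[X]\ge\beta\}$. The feasible set is then $D(\varepsilon)$.

For a symmetric matrix $B$, let $\|B\|$ be the largest modulus of an eigenvalue, which is the operator norm. If $u$ is a unit vector, expanding it in an orthonormal eigenbasis shows that $u^TBu$ is a weighted average of the eigenvalues. Hence

$$\lambda[B]\le u^TBu\le\|B\|, \tag{1}$$

with equality on the left when $u$ is an eigenvector for $\lambda[B]$. This is the only fact about eigenvalues used in the convergence proof.

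Hu's algorithm belongs to the family of cutting-plane methods of Cheney and Goldstein [3], Kelley [7], and Blankenship and Falk [2]. Several proofs of convergence are available.

- Hu [6] argues twice by contradiction from the uniform continuity of $u^TXu$ in $(X,u)$, and then invokes the continuity of $\lambda[\cdot]$. For general semi-infinite programs, the proof in [5] uses the same two tools.
- Bertsimas and Cory-Wright [1] treat eigenvector cuts by placing disjoint balls around the iterates and comparing volumes. Their argument is extended in [11].
- The shortest proofs we know are Lemma 3.2 of Seidel and Küfer [12] and the textbook proof of Kelley's theorem [8]. The first extracts convergent subsequences of both the iterates and the cut vectors. The second estimates the violation along a subsequence and then uses the continuity of the constraint function, which here is $\lambda[\cdot]$.

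The proof below uses no uniform continuity, no volumes, no convergence of cut vectors, and no continuity of eigenvalues.

**Remark 1.** The underlying idea, that a cut keeps all later points at a distance from the current iterate, is Kelley's. We claim a shorter proof and no new principle. The saving over [6] and [1] is most of the argument. The saving over [8] and [12] is modest, being one step in each case.

Section 2 contains the whole convergence proof. Section 3, which is independent of it, counts the cuts. Section 4 treats general semi-infinite programs.

## 2. The Algorithm and its Convergence

We state the algorithm of [6] in terms of matrices. The vector form used there only relabels the entries.

**Algorithm 1**

*Step 1.* Choose $\alpha$ with $\varepsilon\le\alpha\le K$. Set $k:=0$ and $P_0:=D$.

*Step 2.* Take a minimizer $X^k$ of $H$ on $P_k$. Put $\lambda_k=\lambda[X^k]$, and take a unit eigenvector $u^k$ of $X^k$ for $\lambda_k$. If $\lambda_k\ge\varepsilon$, return $X^k$ and stop.

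*Step 3.* Set $P_{k+1}:=\{X\in P_k:(u^k)^TXu^k\ge\alpha\}$ and $k:=k+1$. Repeat Step 2.

**Comments.**

(i) By (1), each compact set $P_k$ contains $D(\alpha)$, which contains $\alpha I$. So $X^k$ exists, and

$$H(X^k)\le H(Z)\quad\text{for all } Z\in D(\alpha). \tag{2}$$

(ii) Ties among minimizers or eigenvectors may be broken arbitrarily. Nothing is assumed about the rank of the data.

**Lemma 1.** If $X$ is a cluster point of an infinite run, then $\lambda_k\ge\alpha-\|X-X^k\|$ for every $k$.

**Proof.** The $k$-th cut is a closed condition satisfied by all later iterates, so $X$ satisfies it. Thus

$$\alpha\le (u^k)^TXu^k=\lambda_k+(u^k)^T(X-X^k)u^k\le\lambda_k+\|X-X^k\|.\qquad\square$$

The next three statements are Theorems 1–3 of [6]. The conclusion of the first is what "approximate optimal solution" means there.

**Theorem 1.** For $\alpha>\varepsilon$, Algorithm 1 stops. Its output $X^k$ is feasible for (IQP), and $H(X^k)\le H(Z)$ for all $Z\in D(\alpha)$.

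**Proof.** An infinite run would have a cluster point $X$ in the compact set $D$, and so an iterate with $\|X-X^k\|\le\alpha-\varepsilon$. Lemma 1 then gives $\lambda_k\ge\varepsilon$, which stops the run. The output is feasible by the stopping test, and the inequality is (2). □

**Theorem 2.** For $\alpha=\varepsilon$, any matrix returned by Algorithm 1 solves (IQP).

**Proof.** It is feasible by the stopping test and optimal by (2). □

**Theorem 3.** For $\alpha=\varepsilon$, every cluster point $X$ of an infinite run solves (IQP).

**Proof.** By (1) and Lemma 1, $u^TX^ku\ge\varepsilon-\|X-X^k\|$ for every unit vector $u$. Let $X^k\to X$ along a subsequence. This inequality becomes $u^TXu\ge\varepsilon$, so $X\in D(\varepsilon)$, and (2) becomes $H(X)\le H(Z)$ for all $Z\in D(\varepsilon)$. □

## 3. The Number of Cuts

No bound on the number of cuts is given in [6]. For semidefinite programs with a trace bound, the volume argument of [1] gives order $\delta^{-n^2}$ at tolerance $\delta$. For Algorithm 1, the pigeonhole principle applied to the cut vectors gives the exponent $(n-1)/2$. As in [6], we compare two nearby cut vectors. The gain comes from the eigenvector equation, which makes the error quadratic in their distance. Similar second-order effects are familiar from polytope approximation [4] and from discretization in semi-infinite programming [13].

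**Theorem 4.** Let $\delta>0$ and $m=\lceil n\sqrt{8K/\delta}\,\rceil$. In any run of Algorithm 1, at most $nm^{n-1}$ iterates satisfy $\lambda_k<\alpha-\delta$. In particular, if $\alpha>\varepsilon$ and $\delta=\alpha-\varepsilon$, at most $nm^{n-1}$ cuts are added.

**Proof.** Divide $u^k$ by one of its coordinates of largest modulus, obtaining $w^k$. Then $\|w^k\|\ge1$, and $w^k$ lies on one of the $n$ faces $\{w_p=1\}$ of $[-1,1]^n$. Split each of these faces into $m^{n-1}$ cubes of side $2/m$.

Suppose that $i<j$ and that $w^i$ and $w^j$ lie in the same cube. Put $B=X^j-\lambda_jI$. Then $Bw^j=0$. Also $\|B\|\le 2nK$, since $|u^TX^ju|\le K(\sum_p|u_p|)^2\le nK$ for unit $u$. Because $X^j$ satisfies the $i$-th cut,

$$(\alpha-\lambda_j)\|w^i\|^2\le (w^i)^TBw^i=(w^i-w^j)^TB(w^i-w^j)\le 2nK\cdot\frac{4n}{m^2}\le\delta .$$

Hence $\lambda_j\ge\alpha-\delta$. Each cube therefore accounts for at most one iterate with $\lambda_k<\alpha-\delta$. □

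**Remark 2.** This gives a second proof of Theorems 1 and 3. For the latter, all but finitely many iterates lie in the closed set $D(\varepsilon-\delta)$, for every $\delta>0$. Every cluster point is therefore feasible, and it is optimal by (2).

The exponent cannot be lowered. Our example exploits ties, in the spirit of the lower bound for Kelley's method presented in [9].

**Theorem 5.** Let $n\ge2$, $\varepsilon<\alpha\le K$ and $\delta=\alpha-\varepsilon$, and suppose that all $a^t=0$. Then some run of Algorithm 1 adds at least $r^{n-1}$ cuts, where $r=\sqrt{(K-\varepsilon)/(2n^2\delta)}$.

**Proof.** Consider the vectors $w=(1,z)$, where $z\in[0,1]^{n-1}$ has all coordinates multiples of $1/r$. There are $(\lfloor r\rfloor+1)^{n-1}\ge r^{n-1}$ of them, and each has $\|w\|^2\le n$. For two distinct ones, Lagrange's identity gives

$$\|w\|^2\|w'\|^2-(w^Tw')^2=\sum_{p<q}(w_pw'_q-w_qw'_p)^2\ge\|z-z'\|^2\ge r^{-2}.$$

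Their normalizations $u^0,u^1,\dots$ therefore satisfy

$$1-((u^i)^Tu^j)^2\ge (nr)^{-2}=\frac{2\delta}{K-\varepsilon}\qquad(i\ne j).$$

Put $\beta=\varepsilon-\delta$ and $X^j=KI-(K-\beta)u^j(u^j)^T$. The eigenvalues of $X^j$ are $K$ and $\beta\in(-K,\varepsilon)$. Thus $\|X^j\|\le K$, so $X^j\in D$, and $u^j$ is an eigenvector for $\lambda[X^j]=\beta$. For $i<j$,

$$(u^i)^TX^ju^i=\beta+(K-\beta)\bigl(1-((u^i)^Tu^j)^2\bigr)\ge\beta+2\delta=\alpha .$$

So $X^j\in P_j$. Since $H$ is constant, Step 2 may select $X^j$ and $u^j$, and a cut is then added. □

**Remark 3.** Theorem 5 concerns the worst case allowed by the hypotheses of [6]. Better rates are known for strongly convex objectives [10].

## 4. A Generalization

Let $S$ and $U$ be nonempty compact subsets of Euclidean spaces. Let $g$ be continuous on $S\times U$, and let $f$ be real-valued and lower semicontinuous on $S$. No convexity is needed. Consider

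(SIP): minimize $f(x)$ over $x\in S$, subject to $g(x,u)\ge0$ for all $u\in U$.

**Algorithm 2** (Blankenship and Falk [2])

*Step 1.* Set $k:=0$ and $S_0:=S$.

*Step 2.* If $S_k$ is empty, report infeasibility and stop. Otherwise let $x^k$ minimize $f$ on $S_k$, and let $u^k$ minimize $g(x^k,\cdot)$ on $U$. If $g(x^k,u^k)\ge0$, return $x^k$ and stop.

*Step 3.* Set $S_{k+1}:=\{x\in S_k:g(x,u^k)\ge0\}$ and $k:=k+1$. Repeat Step 2.

Every $S_k$ contains the feasible set. Hence $f(x^k)$ never exceeds the optimal value, and the answer is correct whenever the algorithm stops. The known result for infinite runs follows by the argument of Lemma 1.

**Theorem 6.** In an infinite run of Algorithm 2, every cluster point solves (SIP). Moreover, for each $\eta>0$ some iterate satisfies $g(x^k,u)\ge-\eta$ for all $u\in U$.

**Proof.** Cluster points exist because $S$ is compact. Any cluster point $x$ satisfies all the cuts, so for every $u\in U$,

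$$g(x^k,u)\ge g(x^k,u^k)-g(x,u^k)\ge-\max_{w\in U}|g(x^k,w)-g(x,w)|.$$

Along a subsequence with $x^k\to x$, the right side tends to $0$ by uniform continuity. This proves the second assertion and the feasibility of $x$. Along the same subsequence $f(x)\le\liminf f(x^k)$, so $x$ is optimal. □

**Remark 4.** Theorem 6 is not identical to Theorems 4 and 5 of [6], which are stated there without proof. We assume lower semicontinuity of $f$ in place of convexity, and we select a most violated constraint, whereas [6] permits any violated one. Some such rule is necessary, as an example of Harwood, Papageorgiou and Trespalacios [5] shows. Take $S=U=[-1,1]$, $f(x)=-x$ and $g(x,u)=u-2x$. Arbitrary selection permits $x^k=u^k=2^{-k}$. Then $g(x^k,-1)<-1$ for every $k$, and the limit $0$ is infeasible. This does not affect Theorems 1–3, since the eigenvector in Algorithm 1 gives a most violated constraint.
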